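# A Short Proof of the Asymmetric Tradeoff Between Total and Undetected Error Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hayashi and Tan studied decoding with an erasure option at rates $C-an^{-t}$, $0<t\le 1/2$, over discrete memoryless channels with positive information variance. They found an achievable tradeoff between the total and undetected error probabilities. For additive channels with uniformly drawn codewords, they showed that no decoder improves on it on average over the codebook. We give a short proof of these results that treats the moderate deviations regime ($t<1/2$) and the mixed regime ($t=1/2$) together. A weighted sum of the two error probabilities is bounded above and below by the distribution function of one i.i.d. sum. The only limit theorems needed are the classical central limit and moderate deviations theorems. An appendix shows that, for i.i.d. codebooks drawn from a capacity-achieving input distribution with positive information variance, the ensemble converse holds exactly when the input–channel pair is nonsingular.

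## I. Introduction

### A. Background

A decoder that may erase can avoid wrong decisions at the price of making fewer correct ones. Forney [2] showed that the best such decoder compares the likelihood of each codeword with the sum of the likelihoods of all the others. At fixed rates, the random coding exponents of this rule were studied further in [3]–[5]. Tan and Moulin [6] treated fixed error probabilities.

Hayashi and Tan [1] considered codes with $\exp(nC-an^{1-t})$ codewords and undetected error probability about $\exp(-bn^{1-t})$. Their direct theorems have short information spectrum proofs. Their ensemble converse, for additive channels, is much harder, because Forney's statistic is not a sum of independent terms. They expand its cumulant generating function using type class enumerators [1, Lemma 7]. They then recover its tails, under two different measures, from a shifted Gärtner–Ellis theorem developed for the purpose [1, Theorem 8]. The case $t=1/2$ needs a separate argument and a continuity theorem for moment generating functions [1, Lemma 9].

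Later finite-blocklength bounds on this tradeoff, by Haim, Kochman and Erez [7], Sauter *et al.* [8], and Elkayam and Feder [9], are achievability bounds. We know of no earlier proof of the ensemble converse other than the one in [1].

### B. Main Contributions

First, we reprove Theorems 1–4 of [1] in full, together with the evaluations of Forney's decoder in its Lemmas 5 and 6. We use no result of [1] and none of the three tools just listed. Two observations replace them.

1. It suffices to estimate the minimum of a weighted sum of the two error probabilities. The very small undetected error probability is then found by varying the weight, so no tail estimate for it is needed.
2. To bound this minimum from below, it suffices to find one incorrect codeword of large likelihood. For an additive channel, Bayes' rule bounds the chance of such a codeword by means of the distribution function already used in the direct part.

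The ingredients are known. The weighted sum is the Lagrangian behind Forney's rule. It was used by Merhav and Feder [10], and by Huleihel, Weinberger and Merhav [5], who show that its two terms have equal exponents at fixed rates. Our upper bound on it follows Shannon's threshold argument [11]. Our search for one codeword is the covering argument of rate-distortion theory [12, Sec. 9.3]. Lower bounds on the competing likelihoods through a populated type class appear in [13] and within the proof of [1, Lemma 7]. Our contribution is to combine these ideas so that the cumulant generating function of Forney's statistic is never needed.

Second, additivity enters the proof at only one step. Replacing that step extends the ensemble converse to nonsingular channels, for i.i.d. capacity-achieving inputs with positive information variance. This addresses a question in [1, Sec. V]. The extension is not used in the proof of the original theorems.

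### C. Paper Organization

Section II fixes the setting and Section III states the results. Section IV proves those of Hayashi and Tan. Section V lists open questions, and the Appendix treats non-additive channels.

## II. Notation and Problem Setting

### A. Notation

Alphabets are finite, logarithms are natural, and $-\log 0=\infty$. Boldface letters denote sequences of length $n$. All limits are as $n\to\infty$.

### B. Discrete Memoryless Channels (DMCs)

Let $W:\mathcal X\to\mathcal Y$ be a DMC with capacity $C$. Fix a capacity-achieving input distribution $P_X$, and let $P_{XY}$ and $P_Y$ be the induced joint and output distributions. Output letters with $P_Y(y)=0$ are discarded. We assume throughout that

$$V:=\operatorname{Var}_{P_{XY}}\left[\log\frac{W(Y|X)}{P_Y(Y)}\right]>0 .$$

This forces $C>0$. Since $D(W(\cdot|x)\|P_Y)=C$ on the support of $P_X$, the number $V$ equals the conditional information variance used in [1]. Its extreme values over the capacity-achieving inputs are denoted $V_{\min}$ and $V_{\max}$.

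### C. Additive DMCs

The channel is *additive* if $\mathcal X=\mathcal Y=\mathbb Z/d\mathbb Z$ and $W(y|x)=P(y-x)$ for a noise distribution $P$. In this case we take $P_X$ to be uniform, which achieves capacity. Then $V$ is the varentropy $\operatorname{Var}_P[-\log P(Z)]$.

### D. Total and Undetected Error Probabilities

A code consists of codewords $\mathbf x_1,\dots,\mathbf x_M$ and disjoint decoding regions $\mathcal D_1,\dots,\mathcal D_M\subset\mathcal Y^n$. Outputs outside all the regions are erased. The *total* and *undetected* error probabilities are

$$\epsilon_1=\frac1M\sum_{m}\sum_{\mathbf y\notin\mathcal D_m}W^n(\mathbf y|\mathbf x_m),\qquad 
\epsilon_2=\frac1M\sum_{m}\sum_{\mathbf y\in\mathcal D_m}\sum_{m'\ne m}W^n(\mathbf y|\mathbf x_{m'}). \tag{1}$$

*Forney's regions* with threshold $\lambda>0$ are

$$\mathcal D_m=\Big\{\mathbf y:\ W^n(\mathbf y|\mathbf x_m)>0,\ \ W^n(\mathbf y|\mathbf x_m)\ge\lambda\sum_{m'\ne m}W^n(\mathbf y|\mathbf x_{m'})\Big\}. \tag{2}$$

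They are disjoint when $\lambda>1$.

In the *random ensemble*, the codewords $\mathbf X_1,\dots,\mathbf X_M$ are independent with law $P_X^n$, and the decoder may depend on the codebook in any way. We write $\bar\epsilon_1,\bar\epsilon_2$ for the averages of (1) over the codebook.

### E. The Two Regimes

Fix $0<t\le1/2$, $b>0$ and $a\in\mathbb R$, with $a>b$ if $t<1/2$. Put

$$k:=n^{1-t},\qquad r:=n^{1-2t},\qquad N:=\exp(nC-ak),$$

and let $M$ be the integer nearest to $N$. Thus $1\le r=o(k)$. We take $n$ large enough that $N/2\le M-1\le N$.

Define a function $E$ on an open interval $J$ by

$$E(c):=\begin{cases}\dfrac{(a-c)^2}{2V},& c\in J:=(-\infty,a),\quad\text{if } t<1/2,\\[2ex]
-\log\Phi\Big(\dfrac{c-a}{\sqrt V}\Big),& c\in J:=\mathbb R,\quad\text{if } t=1/2,\end{cases} \tag{3}$$

where $\Phi$ is the standard Gaussian distribution function. In both regimes $J$ contains $(-\infty,b]$, and $E$ is positive, continuous and strictly decreasing.

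When $t=1/2$ we have $r=1$. The statement $-\frac1r\log p_n\to E(b)$ then means exactly that $p_n\to\Phi\big((b-a)/\sqrt V\big)$, and similarly for upper and lower limits.

## III. Main Results

All statements are made under the assumptions of Section II.

### A. Direct Result

**Theorem 1 (Direct, Both Regimes).** *For every DMC and every capacity-achieving $P_X$ with $V>0$, there are codes with $M$ codewords such that*

$$\lim-\frac1r\log\epsilon_1=E(b)\qquad\text{and}\qquad\epsilon_2\le e^{-bk}.$$

The proof is in Section IV-B. Taking $t<1/2$ and $V=V_{\min}$ gives [1, Theorem 1]. Taking $t=1/2$, with $V=V_{\max}$ for $a\le0$ and $V=V_{\min}$ for $a>0$, gives [1, Theorem 2].

### B. Tightness for the Random Ensemble

The next theorem is the main one.

**Theorem 2 (Ensemble Converse, Both Regimes).** *Let $W$ be additive and $P_X$ uniform. For every sequence of decoders,*

$$\liminf-\frac1r\log\bar\epsilon_1\ge E(b)\quad\Longrightarrow\quad\limsup-\frac1k\log\bar\epsilon_2\le b, \tag{4}$$

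$$\liminf-\frac1k\log\bar\epsilon_2\ge b\quad\Longrightarrow\quad\limsup-\frac1r\log\bar\epsilon_1\le E(b). \tag{5}$$

The proof is in Section IV-C. The cases $t<1/2$ and $t=1/2$ give Theorems 3 and 4 of [1]. There the converse is deduced from the performance of Forney's decoder. Here the deduction runs the other way.

**Theorem 3 (Forney's Decoder).** *Let $W$ be additive and $P_X$ uniform, and use the regions (2) with $\lambda=e^{bk}$. Then $-\frac1r\log\bar\epsilon_1\to E(b)$ and*

$$bk+E(b)\,r+o(r)\ \le\ -\log\bar\epsilon_2\ \le\ bk+o(k). \tag{6}$$

*If $t=1/2$, then moreover $-\log\bar\epsilon_2-b\sqrt n\to\infty$.*

The proof is in Section IV-D. This contains Lemmas 5 and 6 of [1]. The last assertion strengthens the lower bound $b\sqrt n+(a-b)^2/(2V)+o(1)$ given there.

### C. Non-Additive Channels

Following Altuğ and Wagner [14], call $(P_X,W)$ *singular* if $W(y|x)=W(y|x')$ whenever $P_{XY}(x,y)P_{XY}(x',y)>0$. The binary erasure channel is an example.

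**Theorem 4 (Scope of the Ensemble Converse).** *Let $W$ be a DMC and $P_X$ a capacity-achieving input with $V>0$. If $(P_X,W)$ is nonsingular, the conclusions of Theorems 2 and 3 hold for the i.i.d. ensemble drawn from $P_X$. If it is singular, there are decoders for which both (4) and (5) fail.*

The proof is in the Appendix.

## IV. Proofs of the Main Results

### A. Preliminaries

Draw the random codebook, send $\mathbf X_1$, and let $\mathbf Y$ be the output. Define

$$L(\mathbf x,\mathbf y):=\frac{W^n(\mathbf y|\mathbf x)}{P_Y^n(\mathbf y)},\qquad L_m:=L(\mathbf X_m,\mathbf Y),\qquad S:=\sum_{m\ge2}L_m,\qquad G_n(c):=\Pr\big(L_1\le Ne^{ck}\big).$$

We use two classical facts about a sum $T_n$ of $n$ bounded i.i.d. variables with mean $0$ and variance $V>0$.

- *Central limit theorem:* $\Pr(T_n\le u\sqrt n)\to\Phi(u/\sqrt V)$ for all real $u$.
- *Moderate deviations theorem* [15, Theorem 3.7.1]: $-n^{2t-1}\log\Pr(T_n\le un^{1-t})\to u^2/(2V)$ for $u<0$ and $0<t<1/2$.

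With $T_n=\log L_1-nC$ and $u=c-a$, they give

$$-\frac1r\log G_n(c)\to E(c)\qquad(c\in J). \tag{7}$$

Call a sequence *negligible* if it is $o(e^{-Kr})$ for every constant $K$. Examples are $1/M$ and $e^{-\delta k}$ for fixed $\delta>0$. If $-\frac1r\log q_n$ has a finite limit $\beta$, then:

- **(A)** Adding a negligible sequence to $q_n$, or subtracting one, does not change this limit.
- **(B)** If $\liminf-\frac1r\log p_n>\beta$, then $q_n-p_n\ge e^{-O(r)}$.

Rule (A) holds because a negligible sequence is $o(q_n)$. Rule (B) holds because eventually $p_n/q_n\le e^{-\eta r}\le e^{-\eta}$ for some $\eta>0$.

**Lemma 5 (Forney's Weighted Sum).** *For every real $c$ and every choice of regions,*

$$\bar\epsilon_1+e^{ck}\,\bar\epsilon_2\ \ge\ \Gamma_n(c):=\mathbb E\min\Big\{1,\ \frac{e^{ck}S}{L_1}\Big\}, \tag{8}$$

*with equality for the regions (2) with $\lambda=e^{ck}$.*

*Proof.* By (1), each pair $(m,\mathbf y)$ contributes one of two numbers to $M(\epsilon_1+e^{ck}\epsilon_2)$. It contributes $W^n(\mathbf y|\mathbf x_m)$ if $\mathbf y\notin\mathcal D_m$, and $e^{ck}\sum_{m'\ne m}W^n(\mathbf y|\mathbf x_{m'})$ otherwise. The regions (2) always select the smaller number. Sum the smaller number over $\mathbf y$ and average over the codebook. The result is $\Gamma_n(c)$ for $m=1$, and hence, by symmetry, for every $m$. ∎

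### B. Proof of Theorem 1

Let $\delta>0$. When $L_1>Ne^{(c+\delta)k}$, the minimum in (8) is at most $e^{-\delta k}S/N$. For $m\ge2$, the codeword $\mathbf X_m$ is independent of $\mathbf Y$, so $\mathbb EL_m=1$ and $\mathbb ES=M-1\le N$. Therefore

$$\Gamma_n(c)\le G_n(c+\delta)+e^{-\delta k}. \tag{9}$$

Apply (7) and (A), and let $\delta\downarrow0$, to get

$$\liminf-\frac1r\log\Gamma_n(c)\ge E(c)\qquad(c\in J). \tag{10}$$

By Lemma 5, some codebook with Forney's regions satisfies $\epsilon_1+e^{bk}\epsilon_2\le\Gamma_n(b)\le1$. For this code, $\epsilon_2\le e^{-bk}$ and $\epsilon_1\le\Gamma_n(b)$.

The theorem asserts an exact limit, so we must also handle a code whose total error is too small. While $\epsilon_1<e^{-rE(b)}$, replace one more decoding region by the empty set. Each step raises $\epsilon_1$ by at most $1/M$ and does not raise $\epsilon_2$. The process stops, because $\epsilon_1=1$ once all regions are empty. At that point

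$$e^{-rE(b)}\le\epsilon_1\le\max\big\{\Gamma_n(b),\ e^{-rE(b)}+1/M\big\},$$

and (10) and (A) give the limit. ∎

### C. Proof of Theorem 2

We need a counterpart of (9). It comes from the following lemma, which is proved in Section IV-E using only (7) and (B).

**Lemma 6 (One Competing Codeword).** *Let $W$ be additive and $P_X$ uniform. For every $\delta>0$, the probability $\Pr(S\le Ne^{-2\delta k})$ is negligible.*

If $L_1\le Ne^{(c-2\delta)k}$ and $S>Ne^{-2\delta k}$, the minimum in (8) equals $1$. Hence

$$\Gamma_n(c)\ge G_n(c-2\delta)-\Pr\big(S\le Ne^{-2\delta k}\big). \tag{11}$$

Apply (7), Lemma 6 and (A), and let $\delta\downarrow0$. Together with (10), this gives

$$-\frac1r\log\Gamma_n(c)\to E(c)\qquad(c\in J). \tag{12}$$

Assume the hypothesis of (4), and take $c\in J$ with $c>b$. Since $E(c)<E(b)$, relations (8), (12) and (B) give

$$e^{ck}\bar\epsilon_2\ge\Gamma_n(c)-\bar\epsilon_1\ge e^{-O(r)}.$$

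As $r=o(k)$, it follows that $\limsup-\frac1k\log\bar\epsilon_2\le c$. Letting $c\downarrow b$ proves (4).

Assume the hypothesis of (5), and take $c<b$. Then $e^{ck}\bar\epsilon_2$ is negligible, and by (8),

$$\bar\epsilon_1\ge\Gamma_n(c)-e^{ck}\bar\epsilon_2 .$$

By (12) and (A), $\limsup-\frac1r\log\bar\epsilon_1\le E(c)$. Letting $c\uparrow b$ proves (5). ∎

### D. Proof of Theorem 3

By Lemma 5, $\bar\epsilon_1+e^{bk}\bar\epsilon_2=\Gamma_n(b)$. Thus $\bar\epsilon_1\le\Gamma_n(b)$ and $\bar\epsilon_2\le e^{-bk}\Gamma_n(b)$. By (12), these bounds give the lower bound in (6) and the hypotheses of both (4) and (5). The conclusion of (4) is the upper bound in (6), and the conclusion of (5) completes the limit for $\bar\epsilon_1$.

If $t=1/2$, then $\Gamma_n(b)$ and $\bar\epsilon_1$ both tend to $e^{-E(b)}$. Their difference $e^{b\sqrt n}\bar\epsilon_2$ therefore tends to $0$. ∎

### E. Proof of Lemma 6: One Competing Codeword

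Let

$$I:=\big(Ne^{-2\delta k},\,Ne^{-\delta k}\big],\qquad w(\mathbf y):=\Pr(L_1\in I\mid\mathbf Y=\mathbf y).$$

Given $\mathbf Y=\mathbf y$, the transmitted codeword has law $P_X^n(\mathbf x)L(\mathbf x,\mathbf y)$ by Bayes' rule, while the other codewords remain i.i.d. with law $P_X^n$. So

$$w(\mathbf y)=\sum_{\mathbf x:\,L(\mathbf x,\mathbf y)\in I}P_X^n(\mathbf x)L(\mathbf x,\mathbf y)\le Ne^{-\delta k}\Pr(L_2\in I\mid\mathbf Y=\mathbf y).$$

If $S\le Ne^{-2\delta k}$, then none of $L_2,\dots,L_M$ lies in $I$. Hence

$$\Pr\big(S\le Ne^{-2\delta k}\,\big|\,\mathbf Y=\mathbf y\big)\le\Big(1-\frac{e^{\delta k}w(\mathbf y)}{N}\Big)^{M-1}\le\exp\Big(-\tfrac12e^{\delta k}w(\mathbf y)\Big). \tag{13}$$

This much holds for every DMC. For an additive channel, $\mathbf Y=\mathbf X_1+\mathbf Z$ is independent of the noise $\mathbf Z$, because $\mathbf X_1$ is uniform. It is therefore independent of $L_1=d^nP^n(\mathbf Z)$. By (7) and (B),

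$$w(\mathbf y)=G_n(-\delta)-G_n(-2\delta)\ge e^{-O(r)}\qquad\text{for all }\mathbf y. \tag{14}$$

The right side of (13) is then at most $\exp(-e^{\delta k-O(r)})$, which is negligible. ∎

This completes the proofs of Theorems 1–3.

**Remark 1.** The threshold decoder of [1] outputs $m$ when it is the only index with $L_m\ge Me^{bk}$. By Markov's inequality applied to $S$, some incorrect index passes this test with probability at most $e^{-bk}$. So $\bar\epsilon_2\le e^{-bk}$, and for each $\delta>0$ eventually $\bar\epsilon_1\le G_n(b+\delta)+e^{-bk}$. This decoder thus satisfies the hypotheses of both (4) and (5), which recovers its asymptotic optimality for the uniform ensemble on additive channels.

**Remark 2.** The proofs of Theorems 2 and 3 use neither the disjointness of the regions nor the sign of $b$. Both theorems therefore hold for list decoding with $b\le0$, provided $a>0$ when $t<1/2$. In that setting $\epsilon_2$ in (1) is the mean number of incorrect messages on the list.

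## V. Conclusion and Future Work

The theorems of Hayashi and Tan follow from the two bounds (9) and (11), which compare Forney's weighted sum with the distribution function of the information density. The two regimes differ only in which classical theorem supplies (7).

Two questions are left open here.

1. As in [1], the converse concerns averages over a random ensemble. We do not determine whether specially designed codebooks can do better.
2. For $t<1/2$, the upper bound in (6) does not match the term of order $r$ in the lower bound. Matching it by this method would require estimates for intervals much narrower than $I$.

## Appendix: Proof of Theorem 4

### A. Nonsingular Pairs

Additivity was used only in (14). By (13), it suffices to show that $w(\mathbf y)\ge e^{-o(k)}$ uniformly over all $\mathbf y$ outside a set of negligible probability.

Put $\rho:=n^{-2t/3}$, so that

$$r=o(n\rho^2),\qquad n\rho^2=o(k),\qquad k=o(n\rho).$$

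By Hoeffding's inequality, the type of $\mathbf Y$ is within $\rho$ of $P_Y$ in every coordinate, except with probability at most $2|\mathcal Y|e^{-2n\rho^2}$. This probability is negligible. Fix $\mathbf y$ of such a type. The implied constants below do not depend on $\mathbf y$.

Among the positions where $\mathbf y$ has a given letter $y$, assign input letters in the proportions $P_{X|Y}(\cdot|y)$, rounding the counts and using no letter of conditional probability zero. This gives a sequence $\mathbf x$ whose joint type with $\mathbf y$ lies on the support of $P_{XY}$ and is within $O(\rho)$ of $P_{XY}$. Hence $\log L(\mathbf x,\mathbf y)=nC+O(n\rho)$. This value is at distance $O(n\rho)$ from the interval $\log I$, whose length $\delta k$ tends to infinity.

By nonsingularity, the support of $P_{XY}$ contains pairs $(x,y)$ and $(x',y)$ with $W(y|x)\ne W(y|x')$. Each occurs $\Theta(n)$ times in $(\mathbf x,\mathbf y)$. Changing one occurrence into the other moves $\log L$ by a fixed nonzero amount, in whichever direction we choose. After $O(n\rho)=o(n)$ such changes we have $L(\mathbf x,\mathbf y)\in I$. The resulting joint type $Q$ still lies on the support of $P_{XY}$ and is within $O(\rho)$ of $P_{XY}$.

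All sequences having joint type $Q$ with $\mathbf y$ share this value of $L$. The standard lower bound on the probability of a conditional type class [16, Lemma 2.6] gives

$$w(\mathbf y)\ge(n+1)^{-|\mathcal X||\mathcal Y|}\exp\big(-nD(Q_{X|Y}\|P_{X|Y}|Q_Y)\big).$$

The divergence is at most $D(Q\|P_{XY})\le\sum(Q-P_{XY})^2/P_{XY}=O(\rho^2)$, where the sum runs over the support of $P_{XY}$. Thus $w(\mathbf y)\ge e^{-o(k)}$, as required. ∎

### B. Singular Pairs

Decode to $m$ if it is the only index of positive likelihood, and erase otherwise. Then $\bar\epsilon_2=0$. By singularity, each $L_m$ equals $0$ or $L_1$ almost surely. So $\min\{1,S/L_1\}$ is the indicator of an erasure, and $\bar\epsilon_1=\Gamma_n(0)$. By (10),

$$\liminf-\frac1r\log\bar\epsilon_1\ge E(0)>E(b).$$

The hypotheses of (4) and (5) both hold, and both conclusions fail. ∎
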